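\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\begin{frontmatter}
\title{Admissible subspaces for the doubly nonnegative relaxation of quadratic assignment: Jordan configurations or linear programs}
\author{Claude}
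\date{Autonomous unpublished manuscript}

\begin{abstract}
Jordan symmetry reduction restricts a conic program to a so-called admissible subspace. For the doubly nonnegative relaxation of the quadratic assignment problem of order $n>2$, Brosch and de Klerk [Optimization Methods \& Software 37(6), 2022] showed that such a subspace is a Jordan configuration if it is unital and its projection preserves the semidefinite cone. We prove a dichotomy that needs neither assumption: every admissible subspace is a Jordan configuration, or it reduces the relaxation to a linear program with at most $n^2$ inequalities. The second case is impossible for nontrivial nonnegative data with zero diagonals, so for these instances the partition algorithm is optimal among all admissible reductions. For other data it occurs in every order, and it can nearly halve the dimension of the best Jordan configuration. We also settle two open questions of Brosch and de Klerk. From order three on, an orthogonal projection that preserves the doubly nonnegative cone need not preserve the semidefinite or the nonnegative cone, but it preserves both if it fixes the identity matrix.
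\end{abstract}

\begin{keyword}
Quadratic assignment problem \sep Doubly nonnegative cone \sep Symmetry reduction \sep Jordan configuration \MSC 90C22 \sep 05E30
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper is about the subspaces to which a conic program over the doubly nonnegative cone can be reduced by an orthogonal projection. The reductions used in practice are combinatorial: they set certain entries of the matrix variable equal to each other. We ask when all reductions have this form, for two well-known relaxations.

Our main subject is the quadratic assignment problem (QAP). For symmetric $n\times n$ matrices $A$ and $B$ it asks for
\[
 \mathrm{QAP}(A,B)=\min_{\varphi}\ \sum_{i,j=1}^n a_{ij}b_{\varphi(i)\varphi(j)},
\]
where $\varphi$ runs over the permutations of $[n]=\{1,\dots,n\}$. We work with the doubly nonnegative relaxation of Zhao, Karisch, Rendl and Wolkowicz \cite{ZKRW}, stated in \eqref{eq:qap} below. The second relaxation is Schrijver's bound \cite{Schrijver} on the independence number of a graph $G$ with adjacency matrix $A$,
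\begin{equation}\label{eq:theta}
 \vartheta'(G)=\max\{\ip{J}{X} : \tr X=1,\ \ip{A}{X}=0,\ X\geq0,\ X\succeq0\},
\end{equation}
where $J$ is the all-ones matrix.

Group symmetry in the QAP relaxation was exploited by de Klerk and Sotirov \cite{dKS}, and combined with facial reduction by Hu, Sotirov and Wolkowicz \cite{HSW}. Permenter and Parrilo \cite{PP,Permenter} replaced group averaging by the projection onto an \emph{admissible} subspace, and related these subspaces to Jordan algebras when the cone is symmetric. Brosch and de Klerk \cite{BdK} carried the method over to the doubly nonnegative cone by means of Jordan configurations; see \cite{MRK} for the combinatorics of these objects.

The main theorem of Brosch and de Klerk \cite[Theorem 4.1]{BdK} concerns an admissible subspace $S$ of the QAP relaxation with $n>2$. If $S$ contains the identity, or if its projection preserves entrywise nonnegativity, then $S$ is spanned by nonnegative matrices with disjoint supports. If $S$ is unital and its projection also preserves semidefiniteness, then $S$ is a Jordan configuration. None of these hypotheses is part of admissibility, and \cite[Section 3]{BdK} leaves open whether the two preservation properties follow from preservation of the doubly nonnegative cone. In particular, that theorem does not decide whether the best Jordan configuration is the best reduction.

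\subsection*{Outline and contributions}

Section \ref{sec:prelim} collects the definitions. In Section \ref{sec:dnn} we describe all orthogonal projections that preserve the doubly nonnegative cone and fix the identity (Theorem \ref{thm:identity}). We then show that both open questions have a negative answer exactly for matrices of order at least three (Proposition \ref{prop:counter}).

Section \ref{sec:qap} contains the main result, Theorem \ref{thm:main}. For an arbitrary cost matrix, every admissible subspace of the QAP relaxation is a Jordan configuration or yields a linear program with at most $n^2$ inequalities. Apart from a single one-dimensional subspace, each of the four hypotheses above is already enough, on its own, to give a Jordan configuration. Theorem \ref{thm:data} replaces these hypotheses on the unknown subspace by explicit conditions on $A$ and $B$. They cover all nontrivial nonnegative instances with zero diagonals. Proposition \ref{prop:fourier} shows that the linear programming case occurs for every $n>2$.

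In Section \ref{sec:theta} we determine the graphs for which every admissible subspace of \eqref{eq:theta} is a Jordan configuration.

\section{Preliminaries on admissible subspaces}\label{sec:prelim}

The space $\Sym^d$ of real symmetric $d\times d$ matrices carries the trace inner product and its norm. We write $\Sym^d_+$ for the positive semidefinite cone, $\cN^d$ for the cone of entrywise nonnegative matrices, and $\cD^d=\Sym^d_+\cap\cN^d$. The superscript is dropped when the order is clear. The dual cone of $\cD$ is $\cD^*=\cN+\Sym_+$. We often use complementarity: for $Y\in\cD$, $M\in\cN$ and $Q\in\Sym_+$,
\begin{equation}\label{eq:compl}
 \ip{Y}{M+Q}=0\quad\Longrightarrow\quad YQ=0,\ \text{ and $M$, $Y$ have disjoint supports.}
\end{equation}

\subsection{Admissibility and Jordan configurations}

Let $P_S$ be the orthogonal projection onto a subspace $S\subseteq\Sym^d$. Given a closed convex cone $\cK$, we call $S$ \emph{$\cK$-positive} if $P_S(\cK)\subseteq\cK$. As $P_S$ is self-adjoint, this is the same as being $\cK^*$-positive. Our programs have the form
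\begin{equation}\label{eq:conic}
 \inf\{\ip{C}{X} : X\in X_0+\cL,\ X\in\cD^d\},
\end{equation}
where $\cL$ is a linear subspace. We take the characterization in \cite[Theorem 5.2.4]{Permenter} and \cite[Theorem 2.4]{BdK} as the definition of admissibility.

\begin{defn}
A subspace $S$ is \emph{admissible} for \eqref{eq:conic} if
\begin{itemize}
\item[(a)] $S$ contains $C_\cL=P_\cL(C)$ and $P_{\cL^\perp}(X_0)$,
\item[(b)] $P_\cL(S)\subseteq S$, or equivalently $P_S$ and $P_\cL$ commute,
\item[(c)] $S$ is $\cD$-positive.
\end{itemize}
\end{defn}

For such a subspace, replacing $\cD$ by $S\cap\cD$ in \eqref{eq:conic} does not change the optimal value \cite{PP}.

\begin{defn}
A subspace $S\subseteq\Sym^d$ is \emph{unital} if some $E\in S$ satisfies $EX+XE=2X$ for all $X\in S$. It is a \emph{Jordan configuration} if it contains $I$, is closed under squaring, and has a basis of $0/1$ matrices with sum $J$.
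\end{defn}

For the QAP relaxation, the smallest admissible Jordan configuration is computed by the partition algorithm of Permenter \cite[Chapter 7]{Permenter}; see \cite[Algorithms 2 and 3]{BdK}. We need one structural fact from \cite{BdK}.

\begin{prop}[Propositions 3.5 and 3.6 in \cite{BdK}]\label{prop:BdK}
A $\cD$-positive subspace that contains $I$ has a basis of nonnegative matrices with pairwise disjoint supports.
\end{prop}

\subsection{Nearest points}

Let $\Pi_\cK(X)$ be the point of $\cK$ nearest to $X$. The map $\Pi_\cK$ is nonexpansive. For $\cK=\Sym_+$ it replaces the negative eigenvalues of $X$ by zero, and we write $X_+$ for the result. The following principle is known, for example from the theory of dominated semigroups \cite{MVV}. We include its short proof.

\begin{prop}\label{prop:nearest}
A subspace $S$ is $\cK$-positive if and only if $\Pi_\cK(S)\subseteq S$.
\end{prop}
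\begin{proof}
Let $S$ be $\cK$-positive, $X\in S$ and $Y=\Pi_\cK(X)$. Then $P_S(Y)\in\cK$ is at least as close to $X$ as $Y$ is, so $P_S(Y)=Y$. Conversely, suppose $\Pi_\cK(S)\subseteq S$, and let $X\in\cK$ and $Y=P_S(X)$. Then $\Pi_\cK(Y)\in S$ is at least as close to $X$ as $Y$ is, so $\Pi_\cK(Y)=Y$.
\end{proof}

It follows that intersections of admissible subspaces are admissible. Hence \eqref{eq:conic} has a unique smallest admissible subspace $S_{\min}$.

\section{Projections that preserve the doubly nonnegative cone}\label{sec:dnn}

We begin with subspaces that contain the identity. The idea is to apply Proposition \ref{prop:nearest} at points where $\Pi_\cD$ agrees with $\Pi_{\Sym_+}$.

\begin{thm}\label{thm:identity}
Let $S\subseteq\Sym^d$ be a subspace with $I\in S$. The following are equivalent.
\begin{enumerate}
\item $S$ is $\cD$-positive.
\item $S$ is closed under squaring, and has a basis of $0/1$ matrices whose sum is the $0/1$ matrix of an equivalence relation on $[d]$.
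\item $S$ is both $\Sym_+$-positive and $\cN$-positive.
\end{enumerate}
In particular, the $\cD$-positive subspaces containing $I$ and $J$ are exactly the Jordan configurations.
\end{thm}
\begin{proof}
Clearly (3) implies (1). If (2) holds, then $S$ has a nonnegative orthogonal basis, so it is $\cN$-positive. For $X\in S$ it also contains every polynomial in $X$, and thus $X_+$. So (3) follows from Proposition \ref{prop:nearest}.

Now assume (1). If $X_+$ is nonnegative, it equals $\Pi_\cD(X)$. Proposition \ref{prop:nearest} therefore gives
\begin{equation}\label{eq:plus}
 X\in S\ \text{ and }\ X_+\geq0\quad\Longrightarrow\quad X_+\in S.
\end{equation}
Let $B_1,\dots,B_m$ be a basis as in Proposition \ref{prop:BdK}. Since $I\in S$, the basis elements whose supports meet the diagonal are, after scaling, diagonal $0/1$ matrices $I_\alpha$. Their index sets $\alpha$ partition $[d]$, and we call them \emph{fibres}.

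Put $X=\sum_kB_k$, and number the connected components of the graph of $X$ by $c\in[r]$. All matrices in $S$ are block diagonal with respect to these components. By the Perron--Frobenius theorem, the largest eigenvalue $\lambda_c$ of block $c$ of $X$ is simple and has a positive unit eigenvector $v_c$, which we extend by zeros. For $\Lambda\subseteq[r]$ write $E_\Lambda=\sum_{c\in\Lambda}v_cv_c^T$.

\emph{Step 1: $E=E_{[r]}$ lies in $S$.}
Let $\Lambda$ be maximal with $E_\Lambda\in S$, and suppose $\Lambda\neq[r]$. The diagonal of $E_\Lambda$ is constant on fibres, so the diagonal $0/1$ matrix $D$ indicating the components in $\Lambda$ belongs to $S$. Let $\lambda=\max_{c\notin\Lambda}\lambda_c$ and $\Lambda'=\{c\notin\Lambda:\lambda_c=\lambda\}$. For large $t$ and small $\varepsilon>0$,
\[
 \bigl(X-tD-(\lambda-\varepsilon)I\bigr)_+=\varepsilon E_{\Lambda'}\geq0 .
\]
By \eqref{eq:plus} we get $E_{\Lambda\cup\Lambda'}\in S$, contradicting maximality.

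\emph{Step 2: $S$ is closed under squaring.}
Choose $0<\delta<\frac12$ such that every nonzero entry of $E$ exceeds $(1+\sqrt d)\delta$. Let $Y\in S$ with $\|Y-E\|\leq\delta$. We claim that $(Y-sI)_+\in S$ for all real $s$.
\begin{itemize}
\item If $s<-\delta$, then $(Y-sI)_+=Y-sI$.
\item If $|s|\leq\delta$, then $(Y-sI)_+$ is block diagonal and within distance $(1+\sqrt d)\delta$ of $E_+=E$. It is thus nonnegative, and \eqref{eq:plus} applies.
\item If $s>\delta$, then each block of $Y$ has at most one eigenvalue above $s$, because the blocks of $E$ have rank one. The blocks of $Y$ are entrywise positive, so such an eigenvalue has a positive eigenvector. Again \eqref{eq:plus} applies.
\end{itemize}
The spectrum of $Y$ lies in $[-1,2]$, so $S$ contains
\[
 \int_{-1}^{2}(Y-sI)_+\,ds=\tfrac12(Y+I)^2 ,
\]
and hence $Y^2$. For arbitrary $Z\in S$ and small $\varepsilon>0$ we obtain
\[
 2\varepsilon^2Z^2=(E+\varepsilon Z)^2+(E-\varepsilon Z)^2-2E^2\in S.
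\]

\emph{Step 3: the basis.}
By Step 2, $S$ is a Jordan algebra, so it contains the triple products $I_\alpha B_kI_\beta+I_\beta B_kI_\alpha$. Such a product is supported within the support of $B_k$, so it is a multiple of $B_k$. Consequently each $B_k$ is supported on $(\alpha\times\beta)\cup(\beta\times\alpha)$ for some fibres $\alpha,\beta$. Inside a component we have $E_{ab}=\sqrt{E_{aa}E_{bb}}>0$, and $E_{aa}$ depends only on the fibre of $a$. So $E$ is a positive constant on the support of $B_k$. Expanding $E$ in the basis shows that each $B_k$ is a multiple of a $0/1$ matrix, and that the supports fill the diagonal blocks. This proves (2).
\end{proof}

Without the identity the situation is different. We use the following test, which is a variant of the notion of a critical pair of a cone due to Iusem and Seeger \cite{IS}.

\begin{prop}\label{prop:plane}
Suppose a two-dimensional subspace $S$ has bases $Y_1,Y_2\in\cD$ and $Z_1,Z_2\in\cD^*$ with $\ip{Y_1}{Z_2}=\ip{Y_2}{Z_1}=0$. Then $S$ is $\cD$-positive.
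\end{prop}
\begin{proof}
The numbers $\ip{Y_i}{Z_i}$ are nonnegative and nonzero, and
\[
 P_S(X)=\sum_{i=1}^2\frac{\ip{X}{Z_i}}{\ip{Y_i}{Z_i}}\,Y_i .\qedhere
\]
\end{proof}

We can now answer both questions from \cite[Section 3]{BdK}.

\begin{prop}\label{prop:counter}
For $d\leq2$, every $\cD^d$-positive subspace is $\Sym^d_+$-positive and $\cN^d$-positive. For each $d\geq3$ there is a $\cD^d$-positive subspace with neither property.
\end{prop}
\begin{proof}
A one-dimensional $\cD$-positive subspace is spanned by a matrix in $\cD$, so it has both properties. For $d\leq2$ this leaves only the case of a hyperplane $S\subset\Sym^2$, say with unit normal $Z$. Choose an orthonormal basis $v,w$ of $\RR^2$ with $v^TZv=w^TZw=\frac12\tr Z$. One of $\pm v,\pm w$ is nonnegative, say $v$. Then
\[
 0\leq w^TP_S(vv^T)w=-\tfrac14(\tr Z)^2 .
\]
So $I\in S$, and Theorem \ref{thm:identity} applies.

For $d=3$ let $c=(\sqrt5-1)/2$, so that $c^2+c=1$. Let $S$ be spanned by the doubly nonnegative matrices
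\[
 Y_1=\begin{pmatrix}1&\sqrt c&0\\ \sqrt c&c&0\\0&0&1\end{pmatrix},\qquad
 Y_2=\begin{pmatrix}1&0&\sqrt c\\0&1&0\\ \sqrt c&0&c\end{pmatrix}.
\]
With $w=(c,-\sqrt c,0)^T$ and $M=\sqrt c\,(e_1e_3^T+e_3e_1^T)$ we have
\[
 Z_2:=Y_2-cY_1=\begin{pmatrix}c^2&-c\sqrt c&\sqrt c\\-c\sqrt c&c&0\\ \sqrt c&0&0\end{pmatrix}=M+ww^T\in\cD^* .
\]
Both $M$ and $ww^T$ are orthogonal to $Y_1$. Exchanging the indices $2$ and $3$ shows that $Z_1=Y_1-cY_2$ lies in $\cD^*$ and is orthogonal to $Y_2$. By Proposition \ref{prop:plane}, $S$ is $\cD$-positive.

The matrices $M$ and $ww^T$ have positive inner product with $Y_2$, so $P_S$ maps both to positive multiples of $Z_2$. But $Z_2$ is neither nonnegative nor positive semidefinite. For $d>3$, append zero rows and columns.
\end{proof}

\section{Reducing the relaxation of the quadratic assignment problem}\label{sec:qap}

Throughout this section $n>2$. The matrices $I$ and $J$ have order $n^2$, and $e\in\RR^n$ is the all-ones vector. Put
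\begin{align*}
 T&=I_n\otimes(J_n-I_n)+(J_n-I_n)\otimes I_n, & R&=T+2I,\\
 W&=(J_n-I_n)\otimes(J_n-I_n), & Y_0&=\tfrac1nI+\tfrac1{n(n-1)}W .
\end{align*}
In the formulation of Povh and Rendl \cite{PR}, the relaxation of \cite{ZKRW} reads
\begin{align}\label{eq:qap}
 \min\enspace&\ip{C}{Y}\\
 \text{s.t.}\enspace&\ip{I_n\otimes e_je_j^T}{Y}=\ip{e_je_j^T\otimes I_n}{Y}=1\quad\text{for }j\in[n],\nonumber\\
 &\ip{T}{Y}=0,\quad\ip{J}{Y}=n^2,\quad Y\in\cD^{n^2},\nonumber
\end{align}
where $C=B\otimes A$. For now we allow any $C\in\Sym^{n^2}$.

The matrices $I,T,W$ sum to $J$ and span the Bose--Mesner algebra $\cH$ of the Hamming scheme $H(2,n)$. With $H=I_n-\frac1nJ_n$, its primitive idempotents are
\[
 F_0=\tfrac1{n^2}J,\qquad F_1=\tfrac1nR-\tfrac2{n^2}J,\qquad F_2=H\otimes H .
\]
The range of $F_1$ is spanned by the vectors $u\otimes e$ and $e\otimes u$ with $u\perp e$. We have
\begin{equation}\label{eq:spectra}
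\begin{aligned}
 T&=2(n-1)F_0+(n-2)F_1-2F_2, &\qquad R&=2nF_0+nF_1,\\
 W&=(n-1)^2F_0-(n-1)F_1+F_2, & Y_0&=F_0+\tfrac1{n-1}F_2 .
\end{aligned}
\end{equation}
In the notation of \eqref{eq:conic},
\begin{equation}\label{eq:Lperp}
 \cL^\perp=\cH+\{\Diag(p)\otimes I_n+I_n\otimes\Diag(q) : p,q\in\RR^n\}.
\end{equation}
The matrix $Y_0$ is the barycenter from \cite{ZKRW}. It is feasible and lies in $\cL^\perp$, so it equals $P_{\cL^\perp}(X_0)$, as noted in \cite{BdK}. Thus every admissible subspace contains $Y_0$.

\begin{thm}\label{thm:main}
Let $n>2$ and $C\in\Sym^{n^2}$, and let $S$ be any admissible subspace for \eqref{eq:qap}. Then exactly one of the following holds.
\begin{enumerate}
\item $S$ is a Jordan configuration.
\item $S$ is orthogonal to $J-nI$, and
\[
 S\cap\cD=S\cap\cN=S\cap\Sym_+ .
\]
This cone is polyhedral with at most $n^2$ facets, and $\dim S\leq n^2$.
\end{enumerate}
If $S\neq\RR Y_0$, in particular if $C_\cL\neq0$, then (1) is equivalent to each one of the following conditions: $I\in S$; $J\in S$; $S$ is unital; $S$ is $\cN$-positive; $S$ is $\Sym_+$-positive.
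\end{thm}

In case (2) we call $S$ \emph{exceptional}. To prove the theorem we first determine the action of $P_S$ on $\cH$.

\begin{prop}\label{prop:H}
If $S$ is admissible for \eqref{eq:qap}, then $P_S(\cH)=S\cap\cH$, and this space is one of
\[
 \RR Y_0,\qquad \spn\{Y_0,R\},\qquad \cH .
\]
In the first two cases $S$ is orthogonal to $J-nI$.
\end{prop}
\begin{proof}
Let $Z$ be $P_S(T)$ or $P_S(F_1)$. Both $T$ and $F_1$ lie in $\cL^\perp\cap\cD^*$ and are orthogonal to $Y_0\in S$, so the same is true of $Z$. Write $Z=M+Q$ with $M\in\cN$ and $Q\in\Sym_+$. By \eqref{eq:Lperp} we may also write $Z=\alpha T+\beta W+D$ with $D$ diagonal.

Let $x$ be a vectorized permutation matrix. Then $xx^T-Y_0\in\cL$, so $x^TZx=0$. By \eqref{eq:compl}, every index $a$ with $x_a=1$ satisfies
\[
 0=(Zx)_a=D_{aa}+(n-1)\beta .
\]
Each index occurs for some $x$, so $D$ is a multiple of $I$, and $Z\in\cH$. Since $Y_0,T,F_1$ span $\cH$, we get $P_S(\cH)\subseteq\cH$. Hence $P_S$ acts on $\cH$ as the orthogonal projection onto $S\cap\cH$.

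Suppose $S\cap\cH$ has dimension two. Let $h$ be the inner product with a unit normal of this plane in $\cH$. If $X\in\cH\cap\cD$ and $X'\in\cH\cap\cD^*$ are orthogonal, then
\begin{equation}\label{eq:sign}
 h(X)h(X')=-\ip{P_S(X)}{X'}\leq0 .
\end{equation}
Assume $R\notin S$, and choose the sign so that $h(R)>0$. Applying \eqref{eq:sign} to the pairs $(R,W)$ and $(R,F_2)$ gives $h(W)\leq0$ and $h(F_2)\leq0$. Since $h(Y_0)=0$, the two expressions for $Y_0$ give
\[
 h(I)=-\frac{h(W)}{n-1}\geq0,\qquad h(J)=-\frac{n^2h(F_2)}{n-1}\geq0,\qquad h(T)=h(J)+(n-2)h(I).
\]
The pair $(I,T)$ in \eqref{eq:sign} now forces $h(I)=0$. Therefore $h(J)=h(R)>0$ and $h(F_1)=\frac{n-2}{n^2}h(J)>0$. This contradicts \eqref{eq:sign} for the pair $(J,F_1)$. So $R\in S$.

Finally, $J-nI\in\cH$ is orthogonal to $Y_0$ and $R$, so $P_S(J-nI)=0$ in the first two cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
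The two alternatives exclude each other, as $\ip{I}{J-nI}\neq0$. If $\cH\subseteq S$, then $S$ is a Jordan configuration and satisfies all five listed conditions, by Theorem \ref{thm:identity}. From now on assume $\cH\not\subseteq S$. Proposition \ref{prop:H} gives $S\perp J-nI$. Define $U\in S\cap\cD$ by
\begin{equation}\label{eq:U}
 U=\begin{cases}Y_0&\text{if }S\cap\cH=\RR Y_0,\\ Y_0+R&\text{if }S\cap\cH=\spn\{Y_0,R\}.\end{cases}
\end{equation}

\emph{Step 1: two properties of $U$.} We claim the following.
\begin{itemize}
\item[(U1)] The support and the range of each $X\in S$ are contained in those of $U$.
\item[(U2)] Let $M+Q\in S$ with $M\in\cN$ and $Q\in\Sym_+$. If $\ip QU=0$, then $Q=0$. If $\ip MU=0$, then $M=0$.
\end{itemize}
For $U=Y_0+R$ both are clear, since this matrix is entrywise positive and positive definite.

For $U=Y_0$, Proposition \ref{prop:H} shows that $S$ is orthogonal to $T$ and $F_1$. By \eqref{eq:compl}, (U1) holds for all $X\in S\cap\cD=P_S(\cD)$, and these matrices span $S$. If $\ip Q{Y_0}=0$, then $Q=F_1QF_1$, and
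\[
 0=\ip{M+Q}{T}=\ip MT+(n-2)\tr Q
\]
gives $Q=0$. If $\ip M{Y_0}=0$, then $M$ is supported within the support of $T$, and
\[
 0=\ip{M+Q}{F_1}=\tfrac{n-2}{n^2}\ip MT+\ip Q{F_1}
\]
gives $M=0$.

\emph{Step 2: $S\cap\Sym_+\subseteq\cN$.}
Suppose $X\in S\cap\Sym_+$ has a negative entry. By (U1) there is a least $t>0$ for which $Y=X+tU$ is nonnegative, and a position with $Y_{ab}=0<U_{ab}$. The matrix $Z=P_S(e_ae_b^T+e_be_a^T)$ lies in $\cD^*$ and satisfies $\ip ZY=0<\ip ZU$. Write $Z=M+Q$ with $M\in\cN$ and $Q\in\Sym_+$.

Since $Y\in\cD$ and $Y\succeq tU$, we get $\ip QU=0$, so $Q=0$ by (U2). The diagonal of $Y$ is positive, so that of $M$ is zero. Hence
\[
 0=\ip Z{J-nI}=\ip MJ ,
\]
and $Z=M=0$. This contradicts $\ip ZU>0$.

\emph{Step 3: $S\cap\cN\subseteq\Sym_+$.}
Suppose $X\in S\cap\cN$ has a negative eigenvalue. By (U1) there is a least $t>0$ with $Y=X+tU\succeq0$, and a nonzero $v$ in the range of $U$ with $Yv=0$. The matrix $Z=P_S(vv^T)\in\cD^*$ satisfies $\ip ZY=0<\ip ZU$. Write $Z=M+Q$ as before.

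Since $Y\in\cD$ and $Y\geq tU$ entrywise, we get $\ip MU=0$, so $M=0$ by (U2). Thus $Z\in S\cap\Sym_+$, and $Z$ is nonnegative by Step 2. As $Y$ is nonnegative with positive diagonal, $Z$ has zero diagonal. So $Z=0$, again a contradiction.

\emph{Step 4: the facets.}
By Steps 2 and 3, the cone $K=S\cap\cD$ equals both $S\cap\cN$ and $S\cap\Sym_+$. It is polyhedral and pointed, and $U$ is an interior point of $K$ in $S$. For $X\in S$ let $\pi(X)$ be the determinant of $X$ restricted to the range of $U$. This is a nonzero polynomial on $S$ of degree at most $n^2$, and it vanishes on the boundary of $K$. The linear form of each facet therefore divides $\pi$. So there are at most $n^2$ facets. Since $K$ is pointed, their normals span $S$, and $\dim S\leq n^2$. This proves (2).

\emph{Step 5: the five conditions fail if $\dim S\geq2$.}
None of $I$, $J$ and $F_0+F_2$ is orthogonal to $J-nI$; for the last one the inner product is $-n(n-1)(n-2)$. A unit $E$ of $S$ would be an idempotent with $EU=U$. By (U1) it would be the projector onto the range of $U$, which is $I$ or $F_0+F_2$. So the first three conditions fail.

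Suppose $S$ is $\cN$-positive or $\Sym_+$-positive. Split $X\in S$ into its positive and negative parts, entrywise or spectrally as appropriate. By Proposition \ref{prop:nearest} and Steps 2 and 3, this gives $X=X'-X''$ with $X',X''\in K$ and $\ip{X'}{X''}=0$.

The set $S\setminus(K\cup-K)$ is open in $S$, and it is nonempty because $S$ contains a nonzero matrix of trace zero. Adding a small multiple of $Y_0$, we may choose $X$ in this set with support containing that of $W$. Then $X'$ and $X''$ are nonzero positive semidefinite matrices whose diagonals have disjoint supports. So the graph of $X$ is disconnected. But the graph of $W$ is connected, since its valency $(n-1)^2$ is a simple eigenvalue by \eqref{eq:spectra}. This contradiction completes the proof.
\end{proof}

\subsection{Instances for which the partition algorithm is optimal}

To exclude exceptional subspaces for given data, we derive linear equations that their elements satisfy.

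\begin{prop}\label{prop:linear}
Let $S$ be an exceptional admissible subspace.
\begin{enumerate}
\item If $Y\in S$ vanishes on the support of $T$, then $YF_1=0$.
\item We have $F_2Y(u\otimes e)=0$ for all $Y\in S$ and $u\perp e$, or $F_2Y(e\otimes u)=0$ for all $Y\in S$ and $u\perp e$.
\end{enumerate}
\end{prop}
\begin{proof}
For (1), the matrices $Y_0\pm\varepsilon Y$ are nonnegative for small $\varepsilon>0$. By Theorem \ref{thm:main} they are positive semidefinite. Their sum annihilates $F_1$, so each of them does.

If $S\cap\cH=\RR Y_0$, then (2) follows from (U1). So let $S\cap\cH=\spn\{Y_0,R\}$, which is the orthogonal complement of $J-nI$ in $\cH$. It contains $T+nF_1$, since
\[
 \ip T{J-nI}=2n^2(n-1)=-\ip{nF_1}{J-nI}.
\]
The dual cone of $K=P_S(\cD)$ within $S$ is $S\cap\cD^*$, and it is generated by the inner facet normals of $K$. We may therefore write
\[
 T+nF_1=\sum_kZ_k,\qquad Z_k=M_k+Q_k,\quad M_k\in\cN,\quad Q_k\in\Sym_+,
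\]
where each $Z_k\in S$ is an inner normal of a facet.

The left side is orthogonal to $Y_0$. By \eqref{eq:compl}, $M_k$ is supported within the support of $T$, and $Q_k=F_1Q_kF_1$. Also by \eqref{eq:compl}, $YQ_k=0$ for $Y$ in the facet, and hence for all $Y$ in its span $S\cap Z_k^\perp$. The interior point $U=Y_0+R$ lies outside this hyperplane and satisfies $UQ_k=nQ_k$. Thus $YQ_k\in\RR Q_k$ for every $Y\in S$. With $Q=\sum_kQ_k$ we obtain
\begin{equation}\label{eq:F2YQ}
 F_2YQ=0\qquad\text{for all }Y\in S.
\end{equation}

It remains to find $Q$. Consider $X=Q-nF_1=T-\sum_kM_k$. Its column with index $(i,j)$ lies in the range of $F_1$, so it has the form $(k,l)\mapsto\alpha_k+\beta_l$. This column vanishes at $(i,j)$, and whenever $k\neq i$ and $l\neq j$. It is therefore equal to $t_{ij}(\delta_{ki}-\delta_{lj})$ for some scalar $t_{ij}$. Symmetry of $X$ gives $t_{ij}=t_{il}=t_{kj}$, so $X=t(I_n\otimes J_n-J_n\otimes I_n)$ for a single scalar $t$. For $u\perp e$ this yields
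\[
 Q(u\otimes e)=n(1+t)\,u\otimes e,\qquad Q(e\otimes u)=n(1-t)\,e\otimes u .
\]
At least one of $1\pm t$ is nonzero, so (2) follows from \eqref{eq:F2YQ}.
\end{proof}

\begin{thm}\label{thm:data}
Let $n>2$ and $C=B\otimes A$ with $A,B\in\Sym^n$. Every admissible subspace for \eqref{eq:qap} is a Jordan configuration in each of the following cases.
\begin{enumerate}
\item $A$ and $B$ have zero diagonals, $C$ is not a multiple of $W$, and $Ae$ and $Be$ are not both zero.
\item Neither $A$ nor $B$ has constant row sums, and neither is of the form $\beta I_n+we^T+ew^T$ with $\beta\in\RR$ and $w\in\RR^n$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem \ref{thm:main} it suffices to rule out an exceptional admissible subspace. Suppose there is one. We apply Proposition \ref{prop:linear} to its element $C_\cL$.

In case (1), $C$ is supported within the support of $W$, so $C_\cL=C-cW$ for some scalar $c$. Then $C_\cL F_1=0$, which means
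\[
 Bu\otimes Ae=-c(n-1)\,u\otimes e,\qquad Be\otimes Au=-c(n-1)\,e\otimes u\qquad(u\perp e).
\]
If $c\neq0$, then $A$ and $B$ act as scalars on $e^\perp$. Being symmetric with zero diagonal, both are multiples of $J_n-I_n$. Then $C\in\RR W$, which was excluded. If $c=0$, note that $A$ and $B$ are nonzero, and that a nonzero symmetric matrix with zero diagonal cannot vanish on $e^\perp$. Hence $Ae=Be=0$, which was also excluded.

In case (2), the roles of $A$ and $B$ are symmetric, so assume the first alternative in Proposition \ref{prop:linear}(2). Express $C-C_\cL$ as in \eqref{eq:Lperp}. For all $u\perp e$ we get
\[
 0=F_2C_\cL(u\otimes e)=HBu\otimes HAe-u\otimes Hq .
\]
Since $HAe\neq0$, there is a scalar $\beta$ with $HBu=\beta u$ for all $u\perp e$. So $H(B-\beta I_n)H=0$, and $B-\beta I_n=we^T+ew^T$ for some $w$, a contradiction.
\end{proof}

Case (2) holds for generic data. Case (1) determines the best reduction for all instances in the usual setting of flows and distances.

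\begin{cor}\label{cor:standard}
Let $n>2$, and let $A,B\in\cN^n$ have zero diagonals. If $B\otimes A$ is a multiple of $W$, then $S_{\min}=\RR Y_0$. Otherwise every admissible subspace is a Jordan configuration, and the partition algorithm returns $S_{\min}$.
\end{cor}
\begin{proof}
In the first case $C_\cL=0$, and $\RR Y_0$ is admissible because $Y_0\in\cD\cap\cL^\perp$. In the second case $A\neq0$, so $Ae\neq0$ and Theorem \ref{thm:data} applies.
\end{proof}

\subsection{Exceptional reductions}

We now construct exceptional subspaces. The Fourier transform exchanges nonnegativity and semidefiniteness; this is the duality of association schemes in Delsarte's theory \cite{Delsarte}. Passing to its eigenfunctions is a familiar device in linear programming bounds for sphere packing \cite{CE}. In \eqref{eq:qap} it gives a symmetry that no partition of the entries captures.

Let $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$ have order $n>2$, and let $m$ be the number of sets $\{x,-x\}$ in $\Gamma$. Put $\chi_x(y)=\exp(2\pi i\sum_jx_jy_j/n_j)$. For an even function $f\colon\Gamma\to\RR$, define
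\[
 \hat f(x)=\frac1{\sqrt n}\sum_{y\in\Gamma}f(y)\chi_x(y),\qquad M_f=\bigl(f(x-y)\bigr)_{x,y\in\Gamma}\in\Sym^n .
\]
The map $f\mapsto\hat f$ is an isometric involution of the $m$-dimensional space of even functions, and $M_f\chi_x=\sqrt n\,\hat f(x)\chi_x$.

\begin{prop}\label{prop:fourier}
For every even $f$, the relaxation \eqref{eq:qap} with $A=M_f$ and $B=M_{\hat f}$ has an exceptional admissible subspace of dimension $m(m+1)/2$. For generic even $f$, the smallest admissible Jordan configuration has dimension $m^2$. Such an $f$ can be chosen with $A$ and $B$ entrywise positive.
\end{prop}
\begin{proof}
Let $\cA$ be the span of all $M_g\otimes M_h$ with $g,h$ even. It is a Jordan configuration of dimension $m^2$ and contains $\cH$. Define a linear map on $\cA$ by
\[
 \Psi(M_g\otimes M_h)=M_{\hat h}\otimes M_{\hat g}.
\]
This is an isometric involution. It exchanges $M_{\hat g}\otimes M_h$ and $M_{\hat h}\otimes M_g$, so its fixed space $S$ has dimension $m(m+1)/2$ and contains $B\otimes A$.

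For $Y\in\cA$, the entry of $\Psi(Y)$ in position $((x,y),(0,0))$ is $1/n$ times the eigenvalue of $Y$ at $\chi_y\otimes\chi_x$. So $\Psi$ exchanges $\cA\cap\Sym_+$ and $\cA\cap\cN$, and it preserves $\cA\cap\cD$. Since $\cA$ is $\cD$-positive and $P_S=\frac12(\mathrm{id}+\Psi)P_\cA$, the subspace $S$ is $\cD$-positive.

We have $\Psi(nI)=J$ and $\Psi(R)=R$. Thus $\Psi(\cH)=\cH$, and $S$ contains
\[
 Y_0=\frac{J+nI-R}{n(n-1)}
\]
but not $I$. The matrices in $\cA$ have constant diagonal, so by \eqref{eq:Lperp} the projection $P_{\cL^\perp}$ agrees on $\cA$ with $P_\cH$. The latter commutes with $\Psi$. Hence $\cA$ and $S$ are invariant under $P_\cL$, and both contain $C_\cL$. So both are admissible, and $S$ is exceptional.

Any admissible Jordan configuration contains $I$, $J$, $Y_0$ and $C_\cL$. It therefore contains $\cH$ and $B\otimes A$, and with the latter the indicator matrices of its level sets. If the $m^2$ products $\hat f(x)f(y)$, with $x$ and $y$ taken up to sign, are distinct, these indicator matrices span $\cA$.

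To see that this holds generically, regard $\hat f(x)$ and $f(y)$ as linear forms in $f$. Each of the two families is linearly independent. No $\hat f(x)$ is a multiple of an $f(y)$: the indicator function of $0$ would force $y=0$ and the factor $1/\sqrt n$, whereas $f=1$ gives $\hat f(x)\in\{0,\sqrt n\}$. By unique factorization, the $m^2$ products are distinct polynomials in $f$.

Finally, $f(x)=1+\sqrt n\,\delta_{x0}$ is positive and equals $\hat f$. A small generic perturbation of it gives positive $A$ and $B$.
\end{proof}

Thus the zero diagonals in Corollary \ref{cor:standard} cannot be dropped for any $n>2$. For $n\geq4$ we have $m\geq3$, so there is an even $f\neq0$ with $f(0)=\hat f(0)=0$. Then $A$ and $B$ have zero diagonals and zero row sums, which shows that the last condition in Theorem \ref{thm:data}(1) is needed too. For $\Gamma=\mathbb Z_2^k$ we get $\dim S=n(n+1)/2$, so the dimension bound in Theorem \ref{thm:main} is sharp up to a factor of two.

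\begin{rem}
The case $S\cap\cH=\RR Y_0$ of Proposition \ref{prop:H} also occurs with $C_\cL\neq0$. Let $n\equiv1\pmod4$ be a prime power, let $\eta$ be the quadratic character of $\mathrm{GF}(n)$, and take $A=B=(\eta(x-y))_{x,y}$. Then $Ae=0$ and $A^2=nH$. So $C\in\cL$, $C^2=n^2F_2$, $W\pm C\geq0$ and $nF_2\pm C\succeq0$. By \eqref{eq:spectra},
\begin{align*}
 Y^\pm&:=n(n-1)Y_0\pm C\in\cD,\\
 Z^\pm&:=n(n-1)Y_0\pm2C=\bigl(W\pm C+\tfrac12T\bigr)+\bigl(nF_2\pm C+\tfrac n2F_1\bigr)\in\cD^* .
\end{align*}
Since $\|Y_0\|^2=2$ and $\|C\|=n(n-1)$, we have $\ip{Y^\pm}{Z^\mp}=0$. Proposition \ref{prop:plane} now gives $S_{\min}=\spn\{Y_0,C\}$.
\end{rem}

\section{Reducing the $\vartheta'$-function}\label{sec:theta}

For the program \eqref{eq:theta} we have $\cL^\perp=\spn\{I,A\}$, and every admissible subspace contains $I$ and $C_\cL=J-I-A$. Brosch and de Klerk \cite[Section 5]{BdK} deduced that it has a nonnegative basis with disjoint supports, and gave a family of complete multipartite graphs for which it need not contain $J$. Theorem \ref{thm:identity} gives the full answer.

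\begin{cor}
Every admissible subspace for \eqref{eq:theta} is a Jordan algebra with a basis of $0/1$ matrices with disjoint supports. All of them are Jordan configurations if and only if $G$ is not a complete multipartite graph with at least two parts.
\end{cor}
\begin{proof}
Let $S$ be admissible. Theorem \ref{thm:identity} gives the first statement. It also gives the matrix $E\in S$ of an equivalence relation whose support contains that of every element of $S$. In particular $E\geq J-A$.

Suppose $S$ is not a Jordan configuration, so that $J\notin S$. If $\ip EA>0$, then $P_{\cL^\perp}(E)=I+\gamma A\in S$ with $\gamma>0$. This gives $A\in S$ and hence $J\in S$, a contradiction. So $E=J-A\neq J$, and $G$ is complete multipartite with at least two parts.

Conversely, for such a graph the matrices that are block diagonal with respect to the parts form an admissible subspace, and it does not contain $J$.
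\end{proof}

\section{Concluding remarks}

Theorem \ref{thm:main} shows that an admissible subspace of the QAP relaxation can fail to be a Jordan configuration only by turning the relaxation into a linear program with at most $n^2$ inequalities. By Corollary \ref{cor:standard} this never happens for nontrivial nonnegative data with zero diagonals, so the partition algorithm cannot be improved there by any other admissible subspace. The corresponding statement for the $\vartheta'$-function fails only for complete multipartite graphs.

We have not classified the exceptional subspaces. The examples in Proposition \ref{prop:fourier} come from a self-duality of an association scheme, and we do not know whether every exceptional subspace lies in the fixed space of such a duality.

\end{document}
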